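# A Large-Update Interior-Point Method for Semidefinite Programming with the Short-Step Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite programs with an $n\times n$ matrix variable, independent equality constraints, $m$ inequalities and a given strictly feasible primal-dual point. Let $N=n+m$. The method of Helmberg, Rendl, Vanderbei and Wolkowicz reduces the barrier parameter by a constant factor and then recenters by line searches on a merit function. We add one term to the merit function and to the right-hand side of the Newton system. After the initial centering, each recentering to a fixed tolerance then takes $O(\sqrt N)$ steps. The best earlier bound we know for methods of this type is $O(\sqrt N\log N)$, even in linear programming. Without the new term the worst case is $\Theta(N)$, and no choice of a common positive primal and dual step length improves on it.

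Key words: semidefinite programming, interior-point methods, large-update methods, kernel functions, lower bounds.

AMS Subject Classification: Primary 90C22, Secondary 90C51, 90C60

## 1 Introduction.

Interior point methods that reduce the barrier parameter aggressively have long had weaker guarantees than those that reduce it cautiously. This paper removes the difference for a line-search method in semidefinite programming. It also shows that, with the classical Newton direction, the difference is not an artifact of the analysis.

Let $\mathcal M_n$ be the space of symmetric $n\times n$ matrices. Given linear maps $A:\mathcal M_n\to\Re^k$ and $B:\mathcal M_n\to\Re^m$ and data $C,a,b$, the problem is

$$\text{(SDP)}\qquad \text{maximize }\ \operatorname{tr}CX\quad\text{subject to}\quad A(X)=a,\quad B(X)\le b,\quad X\succeq0 .$$

Throughout, $A$ has rank $k$, a strictly feasible primal-dual point is given, and $N=n+m$.

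Helmberg, Rendl, Vanderbei and Wolkowicz [6] analyze a method that works in *stages*. Within a stage the barrier parameter $\mu$ is fixed, and a merit function is decreased by Goldstein–Armijo steps until the iterate is nearly central. Then $\mu$ is multiplied by a constant $\theta<1$. We call such a scheme a *large-update method* when $\theta$ does not depend on $N$. Their main result [6, Theorem 3] assumes a compact primal feasible set and asserts that the end points of the stages converge to an optimal solution. Its proof yields an optimal accumulation point and no bound on the number of steps.

Our contribution is a version of this method with an extra barrier term of weight $\kappa\ge0$. The coefficient matrix of the Newton system is unchanged, and $\kappa=0$ gives the method of [6]. For fixed $\theta$ and fixed line search constants we prove the following.

- With a fixed centering tolerance and $\kappa=\sqrt N$, every stage after the first takes $O(\sqrt N)$ steps. Once the iterate is centered for $\mu_0$, a duality gap below $\epsilon$ is therefore reached in $O(\sqrt N\log(N\mu_0/\epsilon))$ steps. Compactness is not needed. If the tolerances tend to zero, the end points of the stages converge, at an additional cost per stage that is logarithmic in the tolerance (Theorem 4).
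- For $0\le\kappa\le\sqrt N$ and a fixed tolerance, the worst-case length of a stage after the first is $\Theta(N/(1+\kappa))$. The lower bound allows arbitrary nonnegative step lengths, provided they are the same in the primal and the dual (Theorems 4 and 5).
- For $\kappa=0$, a lower bound $\Omega(N/\log^2N)$ holds even for linear programs. Here $\mu$ is at least halved, the common step lengths lie in $[0,1]$, and the complementarity products stay above a fixed fraction of their initial value (Theorem 7).

We now place these results among earlier ones. The direction of [6], called the HKM direction, was also found by Kojima, Shindoh and Hara [9] and by Monteiro [11]. These papers give $O(\sqrt N\log(1/\epsilon))$ bounds for methods that aim at a reduction of $\mu$ by a factor $1-\Theta(N^{-1/2})$. The long-step bound in [11] is $O(N^{3/2}\log(1/\epsilon))$. Song and Zhang [13] need fewer iterations when there are few constraints, using a different barrier. We do not improve on these short-step bounds. What is new is that a large-update method attains the order $\sqrt N$.

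For large-update methods the classical estimate is $O(N)$ steps per stage, see [7] for linear programming. Peng, Roos and Terlaky [12] lowered it to $O(\sqrt N\log N)$ by replacing the logarithmic barrier with other *kernel functions*, using Nesterov–Todd scaling in the semidefinite case. As far as we know, the later work on kernel functions, such as [2], has not removed the factor $\log N$.

The idea of giving about $\sqrt N$ times more weight to the part of the direction that raises small complementarity products is due to Ai and Zhang [1]. Their method resets its target in every iteration and confines the iterates to a wide neighborhood. Li and Terlaky [10] extended it to semidefinite programs, with a bound of order $\sqrt N\log(1/\epsilon)$ for Nesterov–Todd scaling and $N\log(1/\epsilon)$ for HKM scaling. We build this idea into a merit function for fixed $\mu$. The added term vanishes to third order on the central path, which permits complete recentering without a factor $\log N$. From [12] we take the use of exponential convexity, and estimates of the form (4.3) go back to [9]. The closest lower bound is the $\Omega(N^{1/3})$ of Todd and Ye [14], which covers a wider class of linear programming methods than Theorem 7.

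### 1.1 Preliminaries

We write $\langle U,V\rangle=\operatorname{tr}(UV^T)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $\oplus$ and $\circ$ denote the block diagonal sum and the entrywise product. The vector of ones is $e$, and $x_+=\max\{x,0\}$. A scalar function acts on a diagonalizable matrix through its eigenvalues.

Two standard inequalities are needed. Let $P,Q\succ0$, with eigenvalues in decreasing order. The vector $(\log\lambda_i(PQ))$ is majorized by $(\log\lambda_i(P)+\log\lambda_i(Q))$, see [4, Section III.4]. Hence, if $x\mapsto h(\exp x)$ is convex,

$$\sum_i h(\lambda_i(PQ))\le\sum_i h(\lambda_i(P)\lambda_i(Q))\le\tfrac12\operatorname{tr}h(P^2)+\tfrac12\operatorname{tr}h(Q^2).\tag{1.1}$$

If $h$ is convex and differentiable on an interval containing the spectra of $P$ and $Q$, then Klein's inequality holds:

$$\operatorname{tr}h(Q)\ge\operatorname{tr}h(P)+\langle h'(P),Q-P\rangle .\tag{1.2}$$

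It follows from the scalar tangent inequality by expanding in eigenbases of $P$ and $Q$.

## 2 Duality

The dual of (SDP) is

$$\text{(DSDP)}\qquad\text{minimize }\ a^Ty+b^Tt\quad\text{subject to}\quad Z=A^T(y)+B^T(t)-C\succeq0,\quad t\ge0 .$$

For a quadruple $s=(X,y,t,Z)$ satisfying the linear equations of both problems, put

$$q=b-B(X),\qquad \bar X=X\oplus\operatorname{Diag}(q),\qquad \bar Z=Z\oplus\operatorname{Diag}(t).$$

We call $s$ *feasible* if $\bar X,\bar Z\succeq0$, and *strictly feasible* if $\bar X,\bar Z\succ0$. Its duality gap is $\langle\bar X,\bar Z\rangle$. For any two such quadruples the adjoint relation gives

$$\langle\bar X-\bar X',\bar Z-\bar Z'\rangle=0.\tag{2.1}$$

Fix a strictly feasible $s'$. By (2.1),

$$\langle\bar X,\bar Z'\rangle+\langle\bar X',\bar Z\rangle=\langle\bar X,\bar Z\rangle+\langle\bar X',\bar Z'\rangle .$$

Thus $\bar X$ and $\bar Z$ are bounded on any set of feasible points with bounded gap. So is $y$, because $A$ has rank $k$.

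In the variables $\bar X,\bar Z$ we have a strictly feasible pair of problems in standard form, with independent constraints. For each $\mu>0$ there is then a unique strictly feasible $s(\mu)$ with $\bar Z(\mu)\bar X(\mu)=\mu I$. This *central path* converges to an optimal solution as $\mu\to0$ [5, Theorem A.3].

For strictly feasible $s$, let $w_1,\dots,w_N>0$ be the eigenvalues of $\bar Z\bar X/\mu$, and define

$$\varphi(w)=w-1-\log w,\qquad \Phi_\mu(s)=\sum_i\varphi(w_i).$$

On strictly feasible points the merit function of [6] equals $\mu\Phi_\mu$ plus a constant. Taking $s'=s(\mu)$ in (2.1) and splitting the determinant, we obtain

$$\Phi_\mu(s)=\operatorname{tr}\varphi\big(\bar X(\mu)^{-1}\bar X\big)+\operatorname{tr}\varphi\big(\bar Z(\mu)^{-1}\bar Z\big).\tag{2.2}$$

## 3 Interior-Point Method with a One-Sided Barrier

The additional barrier is

$$\psi(w)=\int_w^\infty\frac{(1-x)_+^2}{x}\,dx,\qquad \Psi_\mu(s)=\sum_i\psi(w_i).$$

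The function $\psi$ is nonincreasing and vanishes for $w\ge1$. Hence reducing $\mu$ never increases $\Psi_\mu$, and this is why the term can carry a large weight. Also $0\le\psi\le\varphi$, since $\varphi(w)=\int_w^1(1-x)x^{-1}dx$.

For $\mu>0$ and $\kappa\ge0$ our merit function is

$$F(s)=\Phi_\mu(s)+\kappa\Psi_\mu(s).$$

With it we associate

$$g(w)=-w\big(\varphi'(w)+\kappa\psi'(w)\big)=1-w+\kappa(1-w)_+^2,\qquad \delta^2=\sum_i\frac{g(w_i)^2}{w_i}.$$

We have $|g(w)|\ge|1-w|$, $\varphi(w)\le(1-w)^2/w$ and $\psi(w)\le(1-w)_+^3/w$. Expanding $g^2$ therefore shows that

$$\delta^2\ge F(s)\qquad\text{and}\qquad\delta^2\ge\sum_i\frac{(1-w_i)^2}{w_i}.\tag{3.1}$$

The step direction $\Delta s=(\Delta X,\Delta y,\Delta t,\Delta Z)$ is defined by

$$A(\Delta X)=0,\qquad \Delta q=-B(\Delta X),\qquad\Delta Z=A^T(\Delta y)+B^T(\Delta t),\tag{3.2}$$

$$\Delta\bar X+\tfrac12\big(\bar Z^{-1}\Delta\bar Z\,\bar X+\bar X\,\Delta\bar Z\,\bar Z^{-1}\big)=\mu\bar Z^{-1}g(\bar Z\bar X/\mu).\tag{3.3}$$

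The right-hand side of (3.3) is a symmetric matrix $R_X\oplus\operatorname{Diag}(R_q)$. It can be computed from one eigenvalue decomposition of order $n$. For $\kappa=0$ it equals $\mu\bar Z^{-1}-\bar X$, and $\Delta s$ is the HKM direction.

Let $A$ and $B$ act on the symmetric part of their argument. Eliminating $\Delta X$ leaves the following system for $(\Delta y,\Delta t)$:

$$A(Z^{-1}\Delta Z\,X)=A(R_X),\qquad B(Z^{-1}\Delta Z\,X)+q\circ t^{-1}\circ\Delta t=B(R_X)+R_q .$$

Its matrix is that of [6, (4.31)]. The associated quadratic form $\|Z^{-1/2}\Delta Z\,X^{1/2}\|^2+\sum_iq_i\Delta t_i^2/t_i$ is positive definite, so $\Delta s$ exists and is unique.

Fix $0<\sigma_1<\sigma_2<1$ and put $\gamma=\sigma_1(1-\sigma_2)$. A step length $\alpha>0$ is *admissible* if $s+\alpha\Delta s$ is strictly feasible and satisfies the Goldstein–Armijo conditions

$$\sigma_1\alpha\delta^2\le F(s)-F(s+\alpha\Delta s)\le\sigma_2\alpha\delta^2.\tag{3.4}$$

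The algorithm starts from a strictly feasible point $s_{-1}$. Stage $j=0,1,\dots$ has a barrier parameter $\mu_j>0$, a weight $\kappa_j\ge0$ and a tolerance $\beta_j\in(0,\frac12]$. It begins at $s_{j-1}$ and takes admissible steps until

$$\delta^2<\beta_j.\tag{3.5}$$

Its end point is $s_j$. With all $\kappa_j=0$ and a constant tolerance, this is the algorithm of [6, Section 5].

## 4 Descent Direction and Iteration Bound

We first fix $\mu$ and $\kappa$ and study one step. Let $v_i=\sqrt{w_i}$ and $V=\operatorname{Diag}(v)$. Write $\bar Z^{1/2}\bar X\bar Z^{1/2}=\mu QV^2Q^T$ with $Q$ orthogonal, and set $S=\mu^{1/4}\bar Z^{-1/2}QV^{1/2}$. Then

$$S^{-1}\bar XS^{-T}=S^T\bar ZS=\sqrt\mu\,V.$$

This scaling is used only in the analysis. In terms of $D_X=S^{-1}\Delta\bar XS^{-T}/\sqrt\mu$ and $D_Z=S^T\Delta\bar ZS/\sqrt\mu$, equation (3.3) reads

$$(D_X)_{ij}+c_{ij}(D_Z)_{ij}=\begin{cases}g(w_i)/v_i,&i=j,\\0,&i\ne j,\end{cases}\qquad c_{ij}=\frac12\Big(\frac{v_i}{v_j}+\frac{v_j}{v_i}\Big)\ge1 .\tag{4.1}$$

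By (3.2), $\langle D_X,D_Z\rangle=0$. Squaring (4.1), dividing by $c_{ij}$ and summing gives

$$\sum_{i,j}\Big(\frac{(D_X)_{ij}^2}{c_{ij}}+c_{ij}(D_Z)_{ij}^2\Big)=\delta^2.\tag{4.2}$$

Put $\eta=(1-\min_iw_i)_+$. Since $c_{ij}/(v_iv_j)=\frac12(w_i^{-1}+w_j^{-1})\le(1-\eta)^{-1}$ and $c_{ij}\ge1$, it follows that

$$\|V^{-1/2}D_XV^{-1/2}\|^2+\|V^{-1/2}D_ZV^{-1/2}\|^2\le\frac{\delta^2}{1-\eta}.\tag{4.3}$$

**Lemma 1** *Suppose $r=|\alpha|\delta/\sqrt{1-\eta}\le\frac12$. Then $s+\alpha\Delta s$ is strictly feasible and*

$$F(s+\alpha\Delta s)\le F(s)-\alpha\delta^2+(1+4\kappa\eta+8\kappa r)\,r^2.\tag{4.4}$$

*The directional derivative of $F$ along $\Delta s$ is $-\delta^2$.*

**Proof.** By (4.3), both $V+\alpha D_X$ and $V+\alpha D_Z$ are $\succeq(1-r)V\succeq\tau_0I$, where $\tau_0=(1-r)\sqrt{1-\eta}$. This proves strict feasibility.

Let $h(w)=-\log w+\kappa\psi(w)$ and $\chi(\tau)=\frac12h(\tau^2)$. The function $wh'(w)=-1-\kappa(1-w)_+^2$ is nondecreasing, so (1.1) applies to $h$. Using $\langle D_X,D_Z\rangle=0$, we get

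$$F(s+\alpha\Delta s)\le\operatorname{tr}V^2-N+\alpha\langle V,D_X+D_Z\rangle+\operatorname{tr}\chi(V+\alpha D_X)+\operatorname{tr}\chi(V+\alpha D_Z),\tag{4.5}$$

with equality at $\alpha=0$. Differentiation gives

$$\tau+\chi'(\tau)=-g(\tau^2)/\tau,\qquad \tau^2\chi''(\tau)=1+\kappa(1-\tau^2)_+(1+3\tau^2).$$

For $\tau\ge\tau_0$ we have $(1-\tau^2)_+\le\eta+2r$, and hence $\tau^2\chi''(\tau)\le\Lambda:=1+4\kappa\eta+8\kappa r$. So $-\Lambda\log\tau-\chi(\tau)$ is convex on $[\tau_0,\infty)$.

Apply (1.2) to this function. For $D\in\{D_X,D_Z\}$ and $E=\alpha V^{-1/2}DV^{-1/2}$ we obtain

$$\operatorname{tr}\chi(V+\alpha D)-\operatorname{tr}\chi(V)-\alpha\langle\chi'(V),D\rangle\le\Lambda\big(\operatorname{tr}E-\log\det(I+E)\big)\le\Lambda\|E\|^2 .$$

The last step uses $x-\log(1+x)\le x^2$ for $|x|\le\frac12$.

Insert both estimates in (4.5). By (4.3) the quadratic terms sum to at most $\Lambda r^2$. By the diagonal part of (4.1) the linear term is

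$$\alpha\langle V+\chi'(V),D_X+D_Z\rangle=-\alpha\delta^2 .$$

This proves (4.4). Since $F$ is differentiable and (4.4) holds for both signs of $\alpha$, the last assertion follows. □

The curvature in (4.4) is large only if some $w_i$ lies well below one or the step is long. The next lemma shows that the slope compensates for this.

**Lemma 2** *Let $\delta>0$ and $u=\delta\sqrt{1-\eta}$. Then $u\ge\eta+\kappa\eta^2$. Admissible step lengths exist, and each of them satisfies*

$$F(s)-F(s+\alpha\Delta s)\ge\gamma\min\Big\{\frac u2,\ \frac{u^2}{1+6\sqrt{\kappa u}}\Big\}.\tag{4.6}$$

**Proof.** If $\eta>0$, the smallest $w_i$ equals $1-\eta$. Its term in $\delta^2$ gives $u\ge g(1-\eta)=\eta+\kappa\eta^2$. For $\eta=0$ the claim is trivial. In particular $\kappa\eta\le\sqrt{\kappa u}$.

The quotient $(F(s)-F(s+\alpha\Delta s))/(\alpha\delta^2)$ is continuous and tends to $1$ as $\alpha\downarrow0$. If the ray meets the boundary of the feasible region, the quotient tends to $-\infty$ there. Otherwise its upper limit as $\alpha\to\infty$ is at most $0$, because $F\ge0$. Hence it takes a value in $[\sigma_1,\sigma_2]$.

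Let $\alpha$ be admissible and $r=\alpha\delta/\sqrt{1-\eta}$, so that $\alpha\delta^2=ru$. We claim that

$$r\ge r_*:=\min\Big\{\frac12,\ \frac{(1-\sigma_2)u}{1+6\sqrt{\kappa u}}\Big\}.$$

If $r<r_*$, then $\kappa r\le\frac16\sqrt{\kappa u}$, and so $1+4\kappa\eta+8\kappa r\le1+6\sqrt{\kappa u}$. Lemma 1 then gives a decrease larger than $ru-(1-\sigma_2)ru=\sigma_2\alpha\delta^2$, contrary to (3.4). Thus $r\ge r_*$, and the left inequality in (3.4) gives a decrease of at least $\sigma_1r_*u$. □

We can now bound the length of a stage. The bound does not involve the dimension.

**Theorem 3** *Fix $\mu>0$, $\kappa\ge0$ and $\beta\in(0,\frac12]$. From a strictly feasible point $s$, any sequence of admissible steps reaches $\delta^2<\beta$ within*

$$\frac{16}\gamma\Big(\frac{4F(s)}{1+\kappa}+13(1+\kappa)+\log\frac1\beta\Big)\tag{4.7}$$

*steps. For $\kappa=\sqrt{\Phi_\mu(s)}$ this is at most*

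$$\frac{16}\gamma\Big(17\sqrt{\Phi_\mu(s)}+4\Psi_\mu(s)+13+\log\frac1\beta\Big).\tag{4.8}$$

**Proof.** Let $K=1+\kappa$. At an iterate with $\delta^2\ge\beta$, put $T=F+\beta$ and $z=\min\{\sqrt T,K\}$. By (3.1), $\delta^2\ge T/2$.

If $\eta\le\frac12$, then $u\ge\delta/\sqrt2\ge\sqrt T/2$. If $\eta>\frac12$, then $u\ge K/4$ by Lemma 2. In both cases $u\ge z/4$. The right-hand side of (4.6) increases with $u$, and $z\le\sqrt{Kz}$. Hence the step reduces $T$ by at least

$$d(T)=\frac{\gamma z^2}{16\,(1+3\sqrt{Kz})}.$$

The function $d$ is nondecreasing, so the integral of $1/d$ over the interval traversed in one step is at least $1$. Since $T\ge\beta$ at every point, the number of steps is at most

$$\int_\beta^{F(s)+\beta}\frac{dT}{d(T)}\le\frac{16}\gamma\left(\int_\beta^{K^2}\Big(\frac1T+\frac{3\sqrt K}{T^{3/4}}\Big)dT+F(s)\Big(\frac1{K^2}+\frac3K\Big)\right).$$

The integral on the right is at most $2\log K+\log(1/\beta)+12K$, and $2\log K\le K$. This gives (4.7). For (4.8), use $F(s)/K\le\Phi_\mu(s)/K+\Psi_\mu(s)$. □

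It remains to account for the changes of $\mu$. The following theorem is our main result.

**Theorem 4** *Let $A$ have rank $k$, let $s_{-1}$ be strictly feasible, and let $\mu_j\to0$.*

*(a) Every stage is finite, and the duality gap at $s_j$ is less than $2N\mu_j$. The sequence $\{s_j\}$ is bounded, and all its accumulation points are optimal for (SDP) and (DSDP). If $\beta_j\to0$, then $\{s_j\}$ converges to the limit of the central path.*

*(b) Suppose $\theta\mu_{j-1}\le\mu_j\le\mu_{j-1}$ for some $\theta\in(0,1)$, and choose $\kappa_j=\sqrt{\Phi_{\mu_j}(s_{j-1})}$. Then stage $0$ obeys (4.8), and stages $1,\dots,J$ together take at most*

$$\frac{512}{\gamma\sqrt\theta}\Big(J+\sqrt N\log\frac{\mu_0}{\mu_J}\Big)+\frac{16}\gamma\sum_{j=1}^J\log\frac1{\beta_j}$$

*steps.*

*(c) Suppose $\mu_j=\theta^j\mu_0$, $\beta_j=\beta$ and $\kappa_j=\kappa\in[0,\sqrt N]$. Then every stage $j\ge1$ takes $O(N/(1+\kappa))$ steps, with a constant depending only on $\theta,\beta,\gamma$. In particular, for $\kappa=\sqrt N$ and $\epsilon\le N\mu_0/2$, a gap below $\epsilon$ is reached within $O(\sqrt N\log(N\mu_0/\epsilon))$ steps after stage $0$.*

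**Proof.** The stages are finite by Theorem 3. At the end of stage $j$, (3.1) and (3.5) give

$$\Psi_{\mu_j}(s_j)\le\Phi_{\mu_j}(s_j)\le\sum_i(v_i-v_i^{-1})^2<\beta_j\le\tfrac12,\qquad\text{and hence}\quad\tfrac12<w_i<2.\tag{4.9}$$

So the gap $\mu_j\sum_iw_i$ is less than $2N\mu_j$. By Section 2 the sequence is bounded. Its accumulation points are feasible with zero gap, and therefore optimal.

If $\beta_j\to0$, then (2.2) and (4.9) show that all eigenvalues of $\bar X(\mu_j)^{-1}\bar X_j$ tend to $1$. Thus

$$(1-o(1))\bar X(\mu_j)\preceq\bar X_j\preceq(1+o(1))\bar X(\mu_j),$$

and the same holds for $\bar Z_j$. Since the central path converges and $\bar Z$ determines $y$, the points $s_j$ converge to its limit. This proves (a).

Now let $j\ge1$ and $\rho=\mu_{j-1}/\mu_j\in[1,1/\theta]$. The update multiplies each $w_i$ by $\rho$. As $\psi$ is nonincreasing, $\Psi_{\mu_j}(s_{j-1})\le\frac12$. Let $v$ be the vector before the update. From $\varphi(w)\le(\sqrt w-1/\sqrt w)^2$ and (4.9),

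$$\begin{aligned}\sqrt{\Phi_{\mu_j}(s_{j-1})}&\le\|\rho^{1/2}v-\rho^{-1/2}v^{-1}\|\\&\le\sqrt\rho\,\big(\|v-v^{-1}\|+(1-\rho^{-1})\|v^{-1}\|\big)\\&\le\theta^{-1/2}\big(1+\sqrt{2N}\log\rho\big).\end{aligned}\tag{4.10}$$

By (4.8), with the weights of (b), stage $j$ takes at most

$$\frac{16}\gamma\Big(32\,\theta^{-1/2}(1+\sqrt N\log\rho)+\log\frac1{\beta_j}\Big)$$

steps. Summing over $j$ proves (b).

In case (c), (4.10) gives $F(s_{j-1})\le O(N)+\kappa/2$. Now apply (4.7) and note that $1+\kappa\le4N/(1+\kappa)$. □

Only the decrease (4.6) was used. The bounds therefore remain valid if an admissible step is replaced by any strictly feasible point with no larger merit value. This includes an exact line search and an exact search over separate primal and dual step lengths.

The proofs also hold with $c_{ij}=1$, which is Nesterov–Todd scaling. For that scaling, and for linear programs, the method is the kernel function method of [2, 12] with kernel $\frac12\varphi(\tau^2)+\frac\kappa2\psi(\tau^2)$. This kernel is strictly convex and twice continuously differentiable. For $\kappa>0$ it has no third derivative at $\tau=1$, so it lies outside the class analyzed in [2]. Like the best kernels of [12], it has a parameter that grows with $N$.

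## 5 Lower Bounds

In this section the step lengths need not satisfy (3.4). They are nonnegative, equal in the primal and the dual, and keep the iterates strictly feasible.

### 5.1 A Problem with Two Constraints

Let $m=0$, $N=n\ge3$, $\nu=n-2$ and $c=\sqrt{\nu/2}$. Consider

$$\text{maximize }-X_{11}\quad\text{subject to}\quad X_{22}=1,\quad 2X_{12}+\frac1c\sum_{i=3}^nX_{ii}=0,\quad X\succeq0.\tag{5.1}$$

Its feasible set is unbounded, which Theorem 4 permits but [6, Theorem 3] does not. The matrices

$$X=\begin{pmatrix}p+c^2x^2&-cx\\-cx&1\end{pmatrix}\oplus xI_\nu,\qquad Z=\begin{pmatrix}1&cx\\cx&p+c^2x^2\end{pmatrix}\oplus xI_\nu\tag{5.2}$$

satisfy the primal and dual equations, with $y=(p+c^2x^2,\,cx)$. Each is positive definite exactly when $x,p>0$. Moreover $ZX=pI_2\oplus x^2I_\nu$, so the central path is given by $p=x^2=\mu$.

Differentiate (5.2) along $\dot x=\mu g(x^2/\mu)/(2x)$ and $\dot p=\mu g(p/\mu)$. The resulting symmetric matrices satisfy (3.2) and $Z\Delta X+\Delta Z\,X=\mu g(ZX/\mu)$, which implies (3.3). By uniqueness they are the step direction.

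The matrices (5.2) are affine in $x$ and $p+c^2x^2$. A step of length $\alpha$ therefore stays in the family, with

$$x^+=x+\alpha\frac{\mu g(x^2/\mu)}{2x},\qquad p^+=p+\alpha\mu g(p/\mu)-\frac\nu2(x^+-x)^2.\tag{5.3}$$

The last term is what forces short steps.

**Theorem 5** *Let $\mu_j=\theta^j\mu_0$ with $\theta\in(0,1)$ and $\nu(1-\sqrt\theta)^2\ge8$. Start at the central point of (5.1) for $\mu_0$. For any nonnegative common step lengths that preserve strict feasibility, every stage $j\ge1$ needs at least*

$$\frac{(1-\sqrt\theta)^2\,(N-2)}{48\,(1+\kappa_j)}$$

*steps.*

**Proof.** Put $\lambda=1-\sqrt\theta$ and $\rho=\lambda/\sqrt\theta=\theta^{-1/2}-1$. At the end of any stage, (4.9) gives $p<2\mu$ and $|x/\sqrt\mu-1|<(2\nu)^{-1/2}\le\lambda/4$.

In stage $j$, measure $x$ in units of $\sqrt{\mu_j}$ and $p$ in units of $\mu_j$, so that (5.3) holds with $\mu=1$. The stage begins with $x_0>1+\frac34\rho$ and $p_0<2/\theta$. It cannot end before $x\le1+\frac14\rho$. Suppose this first happens after $J$ steps.

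For $i<J$ we have

$$x_i-x_{i+1}=\alpha_i\frac{x_i^2-1}{2x_i}\ge\frac{\alpha_i\rho}8 .$$

With $D=x_0-x_J\ge\rho/2$ this gives $\sum_i\alpha_i\le8D/\rho$. Sum the second equation of (5.3), using $g\le1+\kappa_j$ and the Cauchy–Schwarz inequality:

$$0<p_J\le\frac2\theta+\frac{8(1+\kappa_j)D}\rho-\frac{\nu D^2}{2J}.$$

Dividing by $D^2$ yields

$$\frac\nu{2J}<\frac8{\theta\rho^2}+\frac{16(1+\kappa_j)}{\rho^2}\le\frac{24(1+\kappa_j)}{\lambda^2}.\qquad□$$

By (4.9) the gap at $s_j$ exceeds $N\mu_j/2$. So, for a method that reports the end points of its stages, Theorem 4(c) is sharp in $N$, $\kappa$ and $\epsilon$ simultaneously.

The implementation in [6] does not wait for (3.5). It resets $\mu$ in every iteration to at most half the average complementarity product. The same example covers this rule.

**Theorem 6** *Start (5.1) at $x=p=1$ and use $\kappa=0$. In each iteration choose any $0<\mu\le\langle X,Z\rangle/(2n)$ and any common $\alpha\in[0,1]$ that preserves strict feasibility. For $\epsilon\le\frac19$, reducing the gap to $\epsilon$ times its initial value takes at least $\frac{n-2}{96}\log\frac1{3\epsilon}$ iterations.*

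**Proof.** By (5.3), $p^+\le(1-\alpha)p+\alpha\mu$ and $(x^+)^2\ge(1-\alpha)x^2+\alpha\mu$. Hence $p\le x^2$ throughout, and $\mu\le x^2/2$.

It follows that $\tau=1-x^+/x$ lies in $[\alpha/4,\alpha/2]$, so $(1-\tau)^2\ge\max\{1-\alpha,\frac14\}$. For $\pi=p/x^2$ we get

$$\pi^+=\frac{(1-\alpha)\pi+\alpha\mu/x^2-\nu\tau^2/2}{(1-\tau)^2}\le\pi+8\tau-\frac\nu2\tau^2 .$$

Let $T$ be the sum of the $\tau$ over $J$ iterations. Since $\pi$ stays positive, $\nu T^2/(2J)\le1+8T$.

If the gap is now at most $\epsilon n$, then $x^2\le\epsilon n/\nu\le3\epsilon$. As $-\log(1-\tau)\le2\tau$, this implies $T\ge\frac14\log\frac1{3\epsilon}\ge\frac14$. Thus $1+8T\le12T$ and $J\ge\nu T/24$. □

On this problem $X+\alpha\Delta X$ and $Z+\alpha\Delta Z$ are positive definite for the same values of $\alpha$. The separate backtracking rules in the appendix of [6] therefore return equal step lengths, and Theorem 6 applies to them.

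### 5.2 Linear Programs

For diagonal data and $\kappa=0$, the direction is the usual primal-dual Newton direction of linear programming. We replace the parabola behind (5.1) by a folded polyhedral approximation. The device is that of Ben-Tal and Nemirovski [3]; see also [15] for the function $x^2$.

**Theorem 7** *Fix $\vartheta\in(0,1]$. For every sufficiently large $N$ there is a linear program with $N$ inequalities, and a central point with parameter $\mu_0$, with the following property. From that point take primal-dual Newton steps that preserve strict feasibility, with arbitrary targets $0<\mu\le\mu_0/2$ and common lengths $\alpha\in[0,1]$. Suppose all complementarity products are at least $\vartheta\mu_0$ at the start of each step. Then $\Omega(N/\log^2N)$ steps are needed to reduce the gap by one quarter.*

**Proof.** Let $\ell=\lceil\log_4N\rceil$, $M=2\ell+1$ and $\nu=N-M$. Let $\Pi$ be the set of $z=(z_0,\dots,z_\ell)$ satisfying the $M$ inequalities

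$$z_{i+1}+1\ge\pm2z_i\quad(0\le i<\ell),\qquad z_\ell\le1 .$$

Then $\Pi\subseteq[-1,1]^{\ell+1}$, and $e/2$ satisfies all these inequalities strictly. Put $f(z)=\sum_{i=1}^\ell4^{-i}(2z_i+1)$. Iterating $z_i^2\le\frac14(z_{i+1}+1)^2$ gives

$$z_0^2\le f(z)+4^{-\ell}z_\ell^2,$$

with equality if $z_{i+1}=2|z_i|-1$ for all $i$. Hence $f(z)\ge z_0^2-1/\nu$ on $\Pi$, and every $z_0\in[-1,1]$ extends to a point of $\Pi$ with $f(z)\le z_0^2$.

The linear program minimizes $\frac\nu2f(z)$ over $\Pi$, subject to $\nu$ copies of $z_0\ge0$. We take $\mu_0=\frac14$. At an iterate $z$, write $x=z_0$. The copies keep a common multiplier $y>0$. Let $q_i(\cdot)$ be the slacks of $\Pi$, let $t_i$ be their current multipliers, and put $G(z')=\sum_it_iq_i(z')$.

Dual feasibility says that $\frac\nu2f(z')-\nu yz_0'-G(z')$ does not depend on $z'$. Let $\hat y=\min\{y,1\}$, and choose $\hat z\in\Pi$ with $\hat z_0=\hat y$ and $f(\hat z)\le\hat y^2$. For every $z'\in\Pi$,

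$$G(z')\ge G(z')-G(\hat z)\ge\frac\nu2\big((z_0')^2-\hat y^2\big)-\frac12-\nu y(z_0'-\hat y)\ge\frac\nu2(z_0'-\hat y)^2-\frac12.\tag{5.4}$$

Suppose the gap first falls to $3N/16$ or below after $J$ steps. Each of these steps reduces it by at least $\alpha N/16$, so $\sum\alpha\le4$.

Fix an inequality of $\Pi$, and write $w=4t_iq_i$, $\omega=4\mu\le\frac12$ and $\xi=\Delta q_i/q_i$. The Newton equation gives $\Delta t_i/t_i=\omega/w-1-\xi$. Using $\alpha^2\le\alpha$ and $w\ge\vartheta$, we find

$$\begin{aligned}w^+&=w+\alpha(\omega-w)+\alpha^2w\,\xi\Big(\frac\omega w-1-\xi\Big)\\&\le w+\alpha(\omega-w)+\alpha\frac{(\omega-w)^2}{2w}-\frac w2(\alpha\xi)^2\ \le\ w+\frac\alpha{8\vartheta}-\frac\vartheta2(\alpha\xi)^2 .\end{aligned}$$

Initially $w=1$. Summing over the steps shows that $w\le2/\vartheta$ throughout and that $\sum(\alpha\xi)^2\le4/\vartheta^2$. Hence $2G(z)+1\le2M/\vartheta$ at every iterate. If $r$ denotes the largest $|\alpha\xi|$ among the $M$ inequalities in a given step, then also $\sum r^2\le4M/\vartheta^2$.

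If $r=0$, then $z$ does not move, because $\Pi$ is bounded. Otherwise both points $z\pm\alpha\Delta z/r$ lie in $\Pi$. Averaging (5.4) over them gives

$$\nu(x^+-x)^2\le(2G(z)+1)\,r^2 .$$

By the Cauchy–Schwarz inequality the total change $D$ of $x$ satisfies

$$D^2\le\frac{8M^2J}{\vartheta^3\nu}.$$

Finally, (5.4) gives $|x-\hat y|\le\sqrt{2M/(\vartheta\nu)}=o(1)$ at every iterate. At the start $xy=\frac14$, so $x\ge\frac12-o(1)$. After $J$ steps $\nu xy\le3N/16$, so $x\le\frac{\sqrt3}4+o(1)$. Thus $|D|$ is bounded away from zero, and $J=\Omega(\nu/M^2)$. □

Theorem 7 applies to the long-step method of Kojima, Mizuno and Yoshise [8] with centering parameter at most $\frac12$. Its bound of $O(N)$ iterations per constant reduction of the gap is therefore sharp up to a factor $\log^2N$.

## 6 Application to Max-Cut

For the max-cut relaxations of [6] the initial centering is inexpensive. Here $C=L$ is the Laplacian of the graph and $\operatorname{diag}(X)=e/4$. Either there are no inequalities, or all $m=4\binom n3$ triangle inequalities are present. In the second case $b=e/4$ and $B(I)=0$. Also $B^T(e)=0$, because the four rows belonging to a triangle sum to zero.

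Let $\lambda>0$ bound the spectral norm of $L$, and take

$$X=\tfrac14I,\qquad y=2\lambda e,\qquad t=\lambda e,\qquad Z=2\lambda I-L,\qquad\mu_0=\lambda/4 .$$

Then $n$ of the $w_i$ lie in $[1,3]$ and the others equal $1$. Hence $\Psi_{\mu_0}=0$ and $\Phi_{\mu_0}\le n$. With the weights of Theorem 4(b), $\mu_j=2^{-j}\mu_0$ and a fixed tolerance, stage $0$ takes $O(\sqrt n)$ steps. Each halving of $\mu$ takes $O(\sqrt n)$ steps for the basic relaxation and $O(n^{3/2})$ steps with all triangle inequalities.

These are worst-case bounds in exact arithmetic, and we report no experiments. Where the original method is fast it can be kept. One tries $\lceil\sqrt N\rceil$ steps with $\kappa=0$, and restarts the stage with the weighted method only if they do not finish it. This preserves the bound of $O(\sqrt N)$ steps per stage.

We leave three questions open:

- Do the points $s_j$ always converge when the tolerance is constant?
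- Can unequal positive primal and dual step lengths evade Theorem 5?
- Does Theorem 7 hold without the lower bound on the products?
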